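# Approximating Minimum Cost Vertex Connectivity in Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vertex connectivity problem asks for a cheapest subgraph that has $r_{st}$ internally disjoint paths between each pair of vertices $s,t$. The best published guarantee for general requirements is $O(k^3\log n)$, where $k$ is the largest requirement. We study planar graphs with arbitrary requirements.

For $0<\varepsilon\le 1/2$, we find a subgraph with at least $r_{st}/(1+\varepsilon)$ disjoint paths for every pair, at $O(1/\varepsilon)$ times the value of the standard linear program. In particular, the exact planar problem has an $O(k)$-approximation.

We then show that the slack cannot be removed when $k$ is unbounded. In planar graphs, a) the linear program has integrality gap $k^{\Omega(1)}$, and b) for every fixed $\gamma>0$ there is no $2^{\log^{1-\gamma}n}$-approximation unless NP has randomized quasi-polynomial time algorithms. This is the factor that Kortsarz, Krauthgamer and Lee ruled out for general graphs. Under the same assumption, slack without planarity does not give a constant factor either.

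## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $n$ vertices and nonnegative edge costs $c$. For $F\subseteq E$, let $\kappa_F(s,t)$ be the largest number of internally vertex-disjoint $s$–$t$ paths in $(V,F)$. Each pair has an integer requirement $r_{st}\ge0$, and $k$ denotes the largest requirement. The *minimum cost vertex connectivity problem (MCVC)* is to find a cheapest $F$ with $\kappa_F(s,t)\ge r_{st}$ for all pairs. We assume that $E$ itself is feasible. We say that $F$ is feasible *with slack $\varepsilon$* if $\kappa_F(s,t)\ge r_{st}/(1+\varepsilon)$ for all pairs. We write $[M]$ for $\{1,\dots,M\}$.

If the paths need only be edge-disjoint, Jain's iterative rounding gives a 2-approximation [16]. Fleischer [10] obtained the same factor for MCVC with $k\le2$; see also [11]. She asked whether a constant factor is possible for higher requirements, and showed that tight cuts can no longer be uncrossed when $k\ge3$.

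Kortsarz, Krauthgamer and Lee [18] later proved that MCVC is quasi-NP-hard to approximate within $2^{\log^{1-\gamma}n}$. Chakraborty, Chuzhoy and Khanna [5] proved hardness $k^{\Omega(1)}$. The best published algorithm is the $O(k^3\log n)$-approximation of Chuzhoy and Khanna [7]; see [19] for a recent account.

Fleischer's examples and these reductions use nonplanar graphs, and planarity often helps in network design. Borradaile and Klein [4] give a planar approximation scheme for edge connectivity requirements in $\{0,1,2\}$ when edges may be duplicated. Chekuri, Ene and Vakilian [6] treat planar graphs with node costs. They obtain factor $O(k)$ for edge and element connectivity, and a constant for vertex connectivity with $k\le2$. This suggests that planar MCVC might have a constant factor approximation for all requirements. We know of no earlier superconstant lower bound for it.

In this paper we show that the answer depends on whether slack is allowed. With slack $\varepsilon$, planar MCVC has an $O(1/\varepsilon)$-approximation, whatever the requirements. Slack $1/(k+1)$ loses nothing, so this gives an $O(k)$-approximation for the exact problem. Thus Fleischer's question has a positive answer in planar graphs for each fixed $k$.

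Without slack, the planar problem has a polynomial integrality gap and is hard to approximate within $2^{\log^{1-\gamma}n}$, under a randomized quasi-polynomial reduction. So crossing cuts obstruct every algorithm, even in the plane. A short further reduction shows that slack does not give a constant factor in general graphs.

The algorithm does no uncrossing. It applies the decomposition of Klein, Plotkin and Rao [17] to the planar dual, with the fractional solution as edge lengths. The lower bounds also work in the dual, where tight cuts become shortest paths. Each demand pair gets its own direction in the plane, and monotone formulas are drawn along lattice lines in that direction.

Several ingredients of the lower bounds have precedents. Lattice lines serve as shortest paths in the work of Coppersmith and Elkin [8], and Abboud and Dahlgaard [1] use weights to control shortest paths at planar crossings. Our selector chains resemble reductions for replacement paths [15]. Minimizing the number of true variables in a monotone formula is a known source of hardness [2]. The work here is to obtain hard formulas that can all be drawn along lines, and to enforce them together by vertex connectivity in one planar graph.

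For other related work, Belgi and Nutov [3] recently gave a constant factor for $k$-connected spanning subgraphs of general graphs. Nutov and Cohen [20] discuss trading connectivity for cost. Our results leave open the exponent of $k$ in the planar integrality gap. Our hard planar instances use many different requirement values, so they say nothing about planar instances with requirements in $\{0,k\}$.

Section 2 gives the linear program, the main theorems and the algorithm, which we analyze in Section 3. Section 4 turns systems of formulas into planar instances. Section 5 proves the lower bounds, and Section 6 discusses running time.

## 2 An Approximation and Its Limits

For $U\subseteq V$, let $\delta(U)$ be the set of edges with exactly one end in $U$. A *set pair* $(S,A)$ consists of two disjoint vertex sets. It *separates* $s$ from $t$ if $s\in S$ and $t\notin S\cup A$. Let $\delta(S,A)$ be the set of edges between $S$ and $V\setminus(S\cup A)$, and let $x(S,A)$ be the sum of $x$ over these edges. We use the following form of Menger's theorem; see [9].

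**Theorem 1 (Menger).** *$\kappa_F(s,t)$ is the minimum of $|A|+|F\cap\delta(S,A)|$ over the set pairs that separate $s$ from $t$.*

Hence the feasible edge sets are exactly the integral solutions of the following linear program, which is the one used in [10].

$$
\begin{array}{lll}
\min & cx\\
\text{s.t.} & |A|+x(S,A)\ge r_{st} & \text{for all } s,t \text{ and all } (S,A) \text{ separating } s \text{ from } t,\\
& 0\le x(e)\le 1 & \text{for all } e\in E.
\end{array}\qquad\textbf{(LP)}
$$

Let $z^*$ be its optimal value.

**Theorem 2.** *Let $G$ be planar and let $0<\varepsilon\le1/2$. In polynomial time one can find an edge set of cost $O(1/\varepsilon)\,z^*$ that is feasible with slack $\varepsilon$. One can also find a feasible edge set of cost $O(k)\,z^*$.*

**Theorem 3.** *There is a constant $\beta>0$ with the following property. For every sufficiently large $k$, there is a planar instance with at most $k$ vertices and requirements below $k$ whose integrality gap for* (LP) *is at least $k^\beta$.*

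**Theorem 4.** *Consider planar MCVC with costs in $\{0,1\}$ and unbounded requirements.*

*i. It has no constant factor approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*ii. For every fixed $0<\gamma<1$, it has no $2^{\log^{1-\gamma}n}$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$.*

**Theorem 5.** *Fix $0<\rho\le1$ and $0<\gamma<1$. Suppose that on general graphs a polynomial time algorithm finds $F$ with $\kappa_F(s,t)\ge\rho\, r_{st}$ for all pairs, at cost at most $\log^{1-\gamma}n$ times the optimum of MCVC. Then $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$.*

Theorem 3 shows that both factors in Theorem 2 must grow polynomially when cost is measured against $z^*$.

The algorithm uses the following decomposition theorem, in its standard weighted form.

**Theorem 6 (Klein, Plotkin and Rao [17]; see also [21]).** *There is an absolute constant $C$ such that the following holds. Given a planar graph $H$, nonnegative edge lengths $x$ and costs $c$, and $\Delta>0$, one can find in polynomial time an edge set $F_0$ with $c(F_0)\le (C/\Delta)\,cx$, such that any two vertices in the same component of $H-F_0$ are at distance at most $\Delta$ in $H$.*

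We may treat the components of $G$ separately, so assume that $G$ is connected. Fix a plane embedding with dual $G^*$, and identify each edge with its dual edge.

**The algorithm.**

1. Find an optimal solution $x$ to (LP), and put $\Delta=\varepsilon/2$.
2. Apply Theorem 6 to $G^*$ with lengths $x$ and costs $c$, obtaining $F_0$.
3. Return $F=F_0\cup\{e: x(e)>\Delta\}$.

The edges with $x(e)>\Delta$ cost at most $z^*/\Delta$, so
$$c(F)\le \frac{2(C+1)}{\varepsilon}\,z^*. \tag{1}$$

## 3 Rerouting Lemmas and Proof of Theorem 2

An edge set is a cut $\delta(U)$ of a connected plane graph if and only if it has even degree at every vertex of the dual [9].

Fix $s,t$ with $r_{st}\ge1$, and fix an $s$–$t$ path in $G$. Call a walk in $G^*$ *odd* or *even* according to the number of times it traverses edges of this path. The edges that a closed walk traverses an odd number of times form a cut of $G$. This cut separates $s$ from $t$ exactly when the walk is odd. The constraints of (LP) with $A=\emptyset$ therefore give:
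$$\text{every odd closed walk in } G^* \text{ has } x\text{-length at least } 1. \tag{2}$$

**Lemma 1.** *For every walk in $G^*-F$ there is a walk in $G^*$ with the same ends, the same parity, and $x$-length at most $2\Delta$. Every closed walk in $G^*-F$ is even.*

*Proof.* Choose a vertex $o$ in the component of $G^*-F$ that contains the walk. For each vertex $y$ of this component, choose an $o$–$y$ path $P_y$ in $G^*$ of length at most $\Delta$.

An edge $yy'$ of the component has length at most $\Delta$. Together with $P_y$ and $P_{y'}$ it forms a closed walk of length at most $3\Delta<1$. By (2), this closed walk is even. Summing over the edges of a walk from $y$ to $y''$ shows that it has the same parity as the reverse of $P_y$ followed by $P_{y''}$. The latter walk has length at most $2\Delta$, and it is even if $y=y''$. □

The next lemma turns a small cut of $F$ into a nearly as small cut of $x$.

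**Lemma 2.** *Let $(S,A)$ separate $s$ from $t$, and put $m=|A|+|F\cap\delta(S,A)|$. Then some set pair $(S',A)$ separating $s$ from $t$ satisfies $|A|+x(S',A)\le(1+2\Delta)m$.*

*Proof.* Let $B=F\cap\delta(S,A)$. Let $J$ consist of $B$ and all edges with an end in $A$, viewed as a subgraph of $G^*$ without isolated vertices. The edges at a vertex of $G$ bound a face of $G^*$, so they form a connected subgraph of $G^*$. Hence $J$ has at most $m$ components.

Every edge of $\delta(S)$ lies in $J$ or outside $F$. Since $\delta(S)$ separates $s$ from $t$, it contains an odd cycle of $G^*$. By Lemma 1, this cycle uses an edge of $J$. So there is an odd closed walk of the form
$$J_1W_1J_2W_2\cdots J_pW_p,\qquad p\ge1,$$
where each $J_i$ is a walk in $J$ and each $W_i$ is a walk in $G^*-F$. Walks with no edges are allowed. Choose such an odd closed walk with $p$ minimum.

Suppose that $J_i$ and $J_j$ lie in the same component of $J$, with $i<j$. Join their last vertices by a path in $J$. Traversing this path once in each direction splits the closed walk into two closed walks of the same form, with $j-i$ and $p-(j-i)$ in place of $p$. One of them is odd, which contradicts minimality. Thus $p\le m$.

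Replace each $W_i$ by the walk from Lemma 1. The result is an odd closed walk whose edges outside $J$ have total length at most $2\Delta m$. It gives a set $U$ with $s\in U$, $t\notin U$ and $x(\delta(U)\setminus J)\le2\Delta m$.

Put $S'=U\setminus A$. The edges of $\delta(S',A)$ are the edges of $\delta(U)$ with no end in $A$. Each of them lies in $B$ or in $\delta(U)\setminus J$. Since $x\le1$, we get $x(S',A)\le|B|+2\Delta m$. □

*Proof of Theorem 2.* By Theorem 1, we can apply Lemma 2 with $m=\kappa_F(s,t)$. The constraint of (LP) for $(S',A)$ then gives $r_{st}\le(1+\varepsilon)\kappa_F(s,t)$. The cost is bounded by (1).

For the second statement take $\varepsilon=1/(k+1)$. Then $\kappa_F(s,t)\ge r_{st}-r_{st}/(k+2)>r_{st}-1$, so $F$ is feasible. □

## 4 Crossing Cuts in the Plane

An *ordered formula* on $[M]$ is built from AND gates with at least two inputs and OR gates with exactly two inputs. Its leaves are distinct variables from $[M]$, and they appear in increasing order from left to right. Some variables may be absent.

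We define the *routes* of a formula recursively.

- A variable $i$ has the single route $\{i\}$.
- The routes of an AND are the routes of its inputs.
- A route of an OR is the union of one route of each input.

By induction, a set of true variables satisfies the formula if and only if it meets every route.

For a direction $d\in[D]$ and an intercept $w\in[L]$, consider the *line*
$$\ell(d,w)=\{(i,\,w+di): i\in[M]\}.$$
A *system* assigns an ordered formula on $[M]$ to each of these $DL$ lines. On $\ell(d,w)$, variable $i$ stands for the point $(i,w+di)$. A point is *used* if it occurs in some formula. The routes of the formulas in direction $d$, viewed as sets of points, are the *$d$-routes*.

**Theorem 7.** *Given a system, one can construct in time polynomial in $M+D+L$ an MCVC instance on a simple planar graph with the following properties.*

*i. There is one edge of cost 1 for each used point. All other edges have cost 0.*

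*ii. Let $y$ assign values in $[0,1]$ to the used points. The vector that equals $y$ on the cost 1 edges and 1 elsewhere is feasible for* (LP) *if and only if every route has $y$-weight at least 1.*

In particular, the optimum of the instance is the least number of true points that satisfy all the formulas.

The proof has four steps. We draw the formulas, make the $d$-routes shortest paths, add chains that select a direction, and pass to the dual. Throughout, "polynomial" means polynomial in $M+D+L$.

Write points of the plane as $(\xi,\zeta)$. Put $R=M+1+4L$, and let
$$a_d=(-4L,\,-4Ld),\qquad b_d=(R,\,Rd).$$

**Lemma 3.** *For each $d$ there is a connected graph $K_d$, drawn with straight segments and without crossings, with the following properties.*

*i. Apart from its vertices $a_d$ and $b_d$, it lies in the strip $-4L<\xi<R$.*

*ii. Every segment has slope in $[d-\frac14,d+\frac14]$.*

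*iii. The sets of used points on its left-to-right $a_d$–$b_d$ paths are exactly the $d$-routes.*

*iv. It has polynomially many segments. Their endpoints have polynomially bounded coordinates that are multiples of $1/(32(M+1)^2)$.*

*Proof.* We first draw one formula along the horizontal axis. Place each of its variables $i$ at position $i$. For each OR gate place a *junction* at $i+\frac12$, where $i$ is the last variable of its left input. Different gates get different junctions.

Give each subformula an *entry* and an *exit* on the axis. The whole formula has entry $0$ and exit $M+1$. The inputs of an AND inherit its entry and exit. If an OR has entry $p$, junction $j$ and exit $p'$, then its left input gets $(p,j)$ and its right input gets $(j,p')$.

Join each variable to its entry by a *lower* arc and to its exit by an *upper* arc. This composes the inputs of an AND in parallel and the inputs of an OR in series. So the left-to-right paths from $0$ to $M+1$ correspond to the routes.

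The intervals spanned by the upper arcs are nested or disjoint. To see this, let variable $i$ have exit $j$, and let $i'$ be a variable of the formula with $i<i'<j$. Either $j=M+1$, or $j$ is the junction of an OR whose left input contains both $i$ and $i'$. In both cases the exit of $i'$ is at most $j$. The argument for lower arcs is symmetric.

Draw an arc that spans an interval of length $\lambda$ as two segments. They meet above or below the midpoint, for upper and lower arcs respectively, at distance $\lambda^2/(8(M+1)^2)$ from the axis. Longer arcs are steeper, so nested arcs meet only at a common endpoint. The drawing stays within distance $1/8$ of the axis, and its slopes have absolute value below $1/4$. Each arc touches the axis only at its endpoints.

Now draw the formula of $\ell(d,w)$ in this way along the horizontal line $\zeta=w$, for each $w\in[L]$. Join $(-4L,0)$ to every $(0,w)$, and join every $(M+1,w)$ to $(R,0)$. There are no crossings, and all slopes lie in $[-\frac14,\frac14]$. The only lattice points of this drawing with $1\le\xi\le M$ are its variables.

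Finally apply the shear $(\xi,\zeta)\mapsto(\xi,\zeta+d\xi)$. It permutes the lattice points and adds $d$ to every slope. The result satisfies i–iv. □

Superimpose the drawings $K_1,\dots,K_D$, and give the segments of $K_d$ the *color* $d$. Segments of different colors have different slopes, so they share at most one point. Make every intersection point a vertex. This only subdivides each $K_d$.

Next split each used point into two vertices. One takes the edges arriving from the left, and the other takes the edges leaving to the right. Join the two by an uncolored edge, called the *switch* of the point. Let $K$ be the resulting plane graph.

**Lemma 4.** *Give the switches length 0. One can give the colored edges positive, polynomially bounded integer lengths so that, for every $d$, the shortest $a_d$–$b_d$ paths in the undirected graph $K$ are exactly the left-to-right $a_d$–$b_d$ paths of $K_d$.*

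*Proof.* Both ends of a switch keep the coordinates of its point. By Lemma 3.iv and Cramer's rule, every vertex has rational coordinates with polynomially bounded denominators. So there is a polynomially bounded integer $Q$ such that every colored edge has horizontal extent at least $(4D+6)/Q$.

Multiply all coordinates by $Q$ and round down, obtaining integers $(\hat\xi,\hat\zeta)$. We use these only to define lengths.

Take an edge of color $e$ and horizontal extent $\lambda$, traversed from left to right. Let $p$ and $p'$ be its increments in $\hat\xi$ and $\hat\zeta$. Then $p>Q\lambda-1>0$, and
$$|p'-ep|<\frac{Q\lambda}{4}+1+D\le\frac{Q\lambda-1}{2}<\frac p2 .$$
So the rounded slope $\theta=p'/p$ satisfies $|\theta-e|<\frac12$.

For each $d\in[D]$ define the integer potential
$$\pi_d=2d\,\hat\zeta+(D^2-d^2)\,\hat\xi .$$
Along our edge, $\pi_d$ increases by
$$p\,\bigl(D^2+\theta^2-(\theta-d)^2\bigr). \tag{3}$$
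This is positive for every $d\in[D]$, and it is largest exactly when $d=e$. Let the length of the edge be that largest value.

Now fix $d$. No traversal of an edge increases $\pi_d$ by more than the length of the edge. Equality holds only for switches, and for edges of color $d$ traversed from left to right. So every $a_d$–$b_d$ path has length at least $\pi_d(b_d)-\pi_d(a_d)$, with equality exactly when it uses only such traversals. Such a path can enter a switch only at its left end. It is therefore a left-to-right path of $K_d$. □

Let $\lambda_d$ be the distance from $a_d$ to $b_d$ in $K$, and put $\Lambda=2D+\max_d\lambda_d$. We extend $K$ to a connected plane graph $K^+$.

- On the line $\xi=-4L-1$ draw a chain $u_1,\dots,u_{D+1}$ going down, with $u_d$ level with $a_d$ for $d\le D$. Its edges $\sigma_d=u_du_{d+1}$ have length 1.
- On the line $\xi=R+1$ draw a chain $v_1,\dots,v_{D+1}$ going up, with $v_d$ level with $b_d$ for $d\le D$. Its edges $\tau_d=v_dv_{d+1}$ have length 1.
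- For $d\in[D]$ add the *branches* $u_da_d$ and $b_dv_d$, each of length $\Lambda_d=(D+1-d)\Lambda$.

Define
$$r_d=2\Lambda_d+2(d-1)+\lambda_d+1 .$$

**Lemma 5.** *Every $u_1$–$v_1$ path in $K^+$ that avoids $\sigma_d$ and $\tau_d$ has length at least $r_d-1$. The sets of switches on such paths of length exactly $r_d-1$ are precisely the $d$-routes.*

*Proof.* The first branch on the path is a left branch of index at most $d$. The last is a right branch of index at most $d$. If either index is less than $d$, or if the path uses a third branch, then its length is at least $2\Lambda_d+\Lambda\ge r_d$.

Otherwise the path follows the left chain to $u_d$, takes the branch to $a_d$, crosses $K$ to $b_d$, takes the branch to $v_d$, and follows the right chain to $v_1$. Lemmas 3 and 4 finish the proof. □

*Proof of Theorem 7.* Subdivide every edge of $K^+$ of positive length into edges of length 1, called *unit edges*. Draw a ray upward from $u_1$ and a ray downward from $v_1$. On the sphere, the two rays form one more edge $e_0=u_1v_1$.

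Together with any $u_1$–$v_1$ path, $e_0$ separates the half-plane left of the left chain from the half-plane right of the right chain. These half-planes thus lie in two different faces $f$ and $f'$, which are the two sides of $e_0$. Every $\sigma_d$ borders $f$, and every $\tau_d$ borders $f'$.

Let $P$ be the planar dual of $K^++e_0$, with the dual of $e_0$ deleted. It may have loops and parallel edges. By planar duality,
$$\begin{array}{l}\text{every } u_1\text{–}v_1 \text{ path of } K^+ \text{ is an } f\text{–}f' \text{ cut of } P,\text{ and}\\ \text{every } f\text{–}f' \text{ cut of } P \text{ contains a } u_1\text{–}v_1 \text{ path of } K^+.\end{array}\tag{4}$$

We now build $G$ from $P$. Put $k=\max_d r_d$.

- Replace each vertex of $P$ by a cylindrical grid with $k$ concentric rings and with $k$ consecutive spokes for each edge end at that vertex. Each spoke meets every ring. The groups of spokes follow the cyclic order of the edge ends.
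- Replace each unit edge by one *middle vertex*, adjacent to the outer ends of its $k$ spokes on each side.
- Replace each switch by two middle vertices, each adjacent to the outer ends of the $k$ spokes on one side. Join the two by an edge of cost 1.

All other edges have cost 0. The graph $G$ is simple, planar and of polynomial size. Let $s_d$ and $t_d$ be the middle vertices of $\sigma_d$ and $\tau_d$. The pair $(s_d,t_d)$ has requirement $r_d$, and all other requirements are 0. This proves i. For ii, let $x$ be the vector defined by $y$.

Suppose that some $d$-route has weight less than 1. By Lemma 5 and (4), $P$ has a cut $\delta(U)$ with $f\in U$ and $f'\notin U$ that avoids $\sigma_d$ and $\tau_d$. It consists of $r_d-1$ unit edges and the switches of this route. Let $A$ be the set of middle vertices of these unit edges. Let $S$ consist of the grids of $U$ and all middle vertices outside $A$ that are attached to those grids.

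Both ends of $\sigma_d$ are in $U$, and neither end of $\tau_d$ is. So $(S,A)$ separates $s_d$ from $t_d$. The set $\delta(S,A)$ consists of the cost 1 edges of the route. Hence $|A|+x(S,A)<r_d$, and $x$ is infeasible.

Conversely, suppose that every route has weight at least 1, and let $(S,A)$ separate $s_d$ from $t_d$. Let $B$ be the set of cost 0 edges in $\delta(S,A)$. If $|A|+|B|\ge k$, the constraint holds. So assume $|A|+|B|<k$.

Each grid then has a ring that avoids $A$ and $B$; fix one. Each edge end has a spoke that avoids $A$ and $B$ and whose edge to the middle vertex is not in $B$. Hence a middle vertex outside $A$ lies on the same side of $(S,A)$ as the fixed ring of each grid to which it is attached.

Let $U$ be the set of vertices of $P$ whose fixed ring lies in $S$. Since $s_d\in S$ and $t_d\notin S\cup A$, we have $f\in U$ and $f'\notin U$, and $\delta(U)$ avoids $\sigma_d$ and $\tau_d$. Every unit edge of $\delta(U)$ has its middle vertex in $A$. Every switch of $\delta(U)$ has a middle vertex in $A$ or has its cost 1 edge in $\delta(S,A)$.

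By (4), $\delta(U)$ contains a $u_1$–$v_1$ path. Since $y\le1$, the quantity $|A|+x(S,A)$ is at least the length of this path plus the $y$-weight of its switches. By Lemma 5, either the length is at least $r_d$, or it is $r_d-1$ and the switches form a route. In both cases the constraint holds. □

The tight cuts for pair $d$ pass through the terminals $s_1,t_1,\dots,s_{d-1},t_{d-1}$ of the earlier pairs. It is the presence of terminals in these cutsets that defeats uncrossing.

## 5 Examples and Hardness

We now need systems that are hard to satisfy with few points. We obtain them by composing a vertex cover instance with itself.

Let $\Gamma$ be a graph on $[N]$ with $\mu\ge1$ edges, and let $\nu$ be the size of its smallest vertex cover. Fix an integer $q>3\mu$. For $h\ge0$ we define a random ordered formula $\Phi_h$. Its variable set is $([q]\times[N])^h$ in lexicographic order, which we identify with $[M]$ for $M=(qN)^h$.

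The formula $\Phi_0$ is a single variable. For $h\ge1$, the first coordinate divides the variables into *blocks* $(j,a)\in[q]\times[N]$. Place an independent copy $\Phi^{j,a}$ of $\Phi_{h-1}$ on each block. For each $j\in[q]$, independently choose a uniformly random edge $\{\alpha_j,\alpha'_j\}$ of $\Gamma$, with $\alpha_j<\alpha'_j$. Set
$$\Phi_h=\bigwedge_{j=1}^{q}\left(\Phi^{j,\alpha_j}\vee\Phi^{j,\alpha'_j}\right).$$
Put $W_h=\bigl((q-3\mu)\nu\bigr)^h$.

**Lemma 6.**

*i. Every route of $\Phi_h$ has $2^h$ variables.*

*ii. Some set of $(q\nu)^h$ variables satisfies every outcome of $\Phi_h$.*

*iii. A set of variables that satisfies $\Phi_h$ with probability at least $1/2$ has size at least $W_h$.*

*Proof.* Part i follows by induction. For ii, take $([q]\times X)^h$, where $X$ is a smallest vertex cover of $\Gamma$.

We prove iii by induction, the case $h=0$ being clear. Let $Z$ be the set. Call block $(j,a)$ *good* if $Z$ satisfies $\Phi^{j,a}$ with probability at least $1/2$. A good block contains at least $W_{h-1}$ members of $Z$. Call $j$ *bad* if $\{a:(j,a)\text{ is good}\}$ is not a vertex cover of $\Gamma$.

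For a bad $j$, the chosen edge joins two blocks that are not good with probability at least $1/\mu$. Given such an edge, both formulas fail with probability at least $1/4$. The $q$ conjuncts are independent. If at least $3\mu$ indices were bad, $Z$ would satisfy $\Phi_h$ with probability at most
$$\left(1-\frac1{4\mu}\right)^{3\mu}\le e^{-3/4}<\frac12 .$$
So at least $q-3\mu$ indices are not bad, and each has at least $\nu$ good blocks. Thus $|Z|\ge(q-3\mu)\nu W_{h-1}=W_h$. □

Put $D=6M$ and $L=DM$. Form a system by giving each line an independent copy of $\Phi_h$. All its points lie in $[M]\times[2L]$. Let $I(\Gamma,q,h)$ be the planar instance that Theorem 7 builds from this system, and let OPT be its optimum. Its size and construction time are polynomial in $M$.

**Lemma 7.** *The instance $I(\Gamma,q,h)$ always satisfies*
$$z^*\le2L\,(qN/2)^h\qquad\text{and}\qquad \mathrm{OPT}\le2L\,(q\nu)^h .$$
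*With probability at least $1-2^{-ML}$ it also satisfies $\mathrm{OPT}\ge LW_h/2$.*

*Proof.* By Lemma 6.i and Theorem 7, the value $2^{-h}$ on every used point gives a feasible solution of (LP). This proves the first bound. For the second, take all used points whose first coordinate lies in the set of Lemma 6.ii.

For the lower bound, fix $Z\subseteq[M]\times[2L]$ with $|Z|<LW_h/2$. The $L$ lines of one direction are disjoint, so at least half of them contain fewer than $W_h$ points of $Z$. Over all directions there are at least $DL/2=3ML$ such lines.

The formulas on these lines are independent. By Lemma 6.iii, $Z$ satisfies all of them with probability at most $2^{-3ML}$. There are at most $2^{2ML}$ choices of $Z$, and a union bound completes the proof. □

*Proof of Theorem 3.* Let $\Gamma$ be a triangle, so that $N=\mu=3$ and $\nu=2$. Take $q=90$. By Lemma 7, some outcome has
$$\frac{\mathrm{OPT}}{z^*}\ge\frac{L\cdot162^h/2}{2L\cdot135^h}=\frac14\left(\frac65\right)^h .$$
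For $h\ge1$ it has at most $C_1^{\,h}$ vertices, where $C_1$ is an absolute constant. Take the largest $h$ with $C_1^{\,h}\le k$. The gap is then at least $k^\beta$ for a constant $\beta>0$ and all large $k$. The graph is simple and the instance is feasible, so every requirement is less than the number of vertices. □

*Proof of Theorem 4.* By Håstad's theorem on vertex cover [14], given $\Gamma$ and an integer $\nu_0$, it is NP-hard to distinguish $\nu\le\nu_0$ from $\nu\ge\frac87\nu_0$. Take $q=48\mu$ and build $I(\Gamma,q,h)$.

In the first case, $\mathrm{OPT}\le2L(q\nu_0)^h$. In the second case $(q-3\mu)\nu\ge\frac{15}{14}q\nu_0$, so with probability at least $1-2^{-ML}$,
$$\mathrm{OPT}\ge\frac L2\left(\frac{15}{14}\right)^h(q\nu_0)^h .$$
An approximation with factor less than $\frac14(15/14)^h$ therefore distinguishes the two cases with small error. The instance has $n\le N^{O(h)}$ vertices and is built in time $N^{O(h)}$.

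For i, take $h$ to be a sufficiently large constant.

For ii, take $h=\lceil(\log N)^{1/\gamma}\rceil$. The reduction then runs in quasi-polynomial time, and $\log n=O(h^{1+\gamma})$. Hence
$$2^{\log^{1-\gamma}n}=2^{O(h^{1-\gamma^2})},$$
which is less than $\frac14(15/14)^h$ for large $N$. □

It remains to show that Theorem 2 does not extend to general graphs. In the *group Steiner problem* we are given a rooted tree with edge costs and a family of vertex groups. We seek a cheapest subtree that contains the root and meets every group. Halperin and Krauthgamer [13] proved that, for fixed $\gamma>0$, this problem has no $\log^{2-\gamma}n$-approximation on inputs of size $n$ unless NP has quasi-polynomial time Las Vegas algorithms.

*Proof of Theorem 5.* Take a group Steiner instance with optimum $\omega$, and suppose that $g$ groups remain to be met. Put $k=\lceil2g/\rho\rceil$. Take $k$ disjoint copies of the tree, and join a new vertex $o$ to their roots at cost 0. For each remaining group add a terminal, joined at cost 0 to every copy of every member of the group. Require $k$ disjoint paths between $o$ and each terminal.

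Buying an optimal subtree in every copy is feasible. So an algorithm with factor $\alpha$ returns a subgraph of cost at most $\alpha k\omega$, with at least $\rho k$ disjoint paths from $o$ to each terminal.

Fix a terminal. Fewer than $g\le\rho k/2$ of its paths pass through another terminal. Each remaining path connects the root of one copy to the group within that copy, and different paths use different copies. So every group is connected to the root in at least $\rho k/2$ copies.

By averaging, some copy contains a rooted subtree whose cost per remaining group met is at most $2\alpha\omega/(\rho g)$. Buy this subtree and repeat on the groups that it misses. The usual harmonic sum bounds the total cost by $O(\alpha\log n)\,\omega$.

All the MCVC instances have size polynomial in $n$, so $\alpha=O(\log^{1-\gamma}n)$. For large $n$ this gives a $\log^{2-\gamma/2}n$-approximation for the group Steiner problem, and the theorem follows from [13]. □

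## 6 Algorithmic Details

We solve (LP) as in [10]. To test a vector $x$ for a pair $s,t$, give each edge capacity $x(e)$ and each vertex other than $s$ and $t$ capacity 1. A minimum $s$–$t$ cut then minimizes $|A|+x(S,A)|$ over the set pairs separating $s$ from $t$. With this separation routine, the ellipsoid method finds an optimal solution in polynomial time [12].

The algorithm of Section 2 solves the linear program once, and the solution need not be basic. The proof in Section 3 uses only feasibility, so any feasible $x$ is rounded at cost $O(1/\varepsilon)\,cx$. After $x$ is found, the remaining work is to compute a plane embedding and apply Theorem 6 once. This step does not consult the requirements.
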